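\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,enumitem,hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\smix}{\sigma_{\mathrm{mix}}^2}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Exact Minimax Estimation of the Mixture Proxy of Exchangeable Sequences, with Consequences for Benchmark Error Bars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Frei and de la Pe\~na showed that a bounded-difference statistic of an infinitely exchangeable sequence is subgaussian, with a proxy equal to a known sampling term $v$ plus an unknown mixture term $\smix$. They left open the nonparametric estimation of $\smix$. We show that, from $K$ independent sequences, the minimax risk is asymptotic to $\Delta^2/(4\log K)$ whenever $2v\log K\le\Delta^2$, where $\Delta$ is the range of the statistic's mean over i.i.d.\ laws. For benchmark accuracies with $m$ items per subject, we determine the exact asymptotic risk in every regime of $K,m\to\infty$. We also find a sharp resolution limit, above which the proxy can be estimated with vanishing relative error and below which it cannot. The limit is $1/(2\log K)$ when $m\ge2\log K$, where the factor $2$ is optimal, and it is $3/(8m)$ when $\log K\ge4m$. In between it is given by an extremal problem for polynomials in the complex plane. One confidence interval, valid in finite samples, attains these limits in all regimes.
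\end{abstract}

\medskip
\noindent\textbf{Keywords:} exchangeability, subgaussian proxy, binomial mixtures, minimax risk, weighted polynomials, benchmark uncertainty

\medskip
\noindent\textbf{AMS 2020 Subject Classifications:} Primary 62G05, 62C20; Secondary 60G09, 60E15, 31A15.

\tableofcontents

\section{Introduction}

A concentration inequality gives an error bar only when its constants are known. For independent data, McDiarmid's inequality \cite{McD} meets this requirement: a statistic $f$ with bounded-difference constants $c_i$ is subgaussian with proxy $v=\frac14\sum_ic_i^2$. For infinitely exchangeable data with directing measure $\Theta$, Lin, Frei and de la Pe\~na \cite{LFP} showed that the proxy becomes $v+\smix$, where $\smix$ is the subgaussian proxy of $\E[f\mid\Theta]$. The new term vanishes for zero-sum contrasts. For a benchmark score it does not, and they take it from a fitted beta--binomial model. They single out its estimation without such a model as an open problem.

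There are two obstacles. A subgaussian proxy is a supremum over all exponential tilts, so it can be set by values of $\Theta$ that are too rare to occur in the sample. Moreover, $\Theta$ is never observed. With $m$ binary items per subject, even infinitely many subjects reveal only $m$ moments of the latent accuracy.

This paper determines the cost of both obstacles. Let $\Delta$ be the range of $\E[f\mid\Theta=\theta]$ over all $\theta$. For every bounded-difference statistic, the minimax absolute error from $K$ independent sequences satisfies
\[
(1-o(1))\frac{\Delta^2}{4\log K}\le R_f(K)\le(1+o(1))\max\Bigl\{\frac{\Delta^2}{4\log K},\frac v2\Bigr\}
\]
(Theorem~\ref{thm:general}). The two sides agree when $2v\log K\le\Delta^2$.

For benchmark accuracies we need no such condition. Our main result, Theorem~\ref{thm:main}, gives the exact asymptotic risk for every limit of $\log K/m$. It also gives a \emph{resolution limit} $T^*$. Proxies above $(1+\eps)T^*$ can be estimated with uniformly vanishing relative error, and this fails if $1+\eps$ is replaced by $1-\eps$. Over all mixing laws,
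\[
T^*=\begin{cases}\dfrac1{2\log K}, & m\ge2\log K\qquad\text{(limited by subjects)},\\[9pt]
\dfrac3{8m}, & \log K\ge4m\qquad\text{(limited by items)}.\end{cases}
\]
Thus $2\log K$ items per subject give the same resolution as observing the latent accuracies, and any smaller multiple of $\log K$ gives a worse one. At the other end, no number of subjects brings the limit below $3/2$ times the sampling proxy $v=1/(4m)$.

The structural result behind this is Theorem~\ref{thm:transfer}. Given any continuous exponential envelope for one mixing law, it identifies the heaviest tail of a second law that the data cannot distinguish from the first. The answer is the maximal growth of a polynomial under two constraints. One constraint, on $[0,1]$, encodes the envelope. The other, on the complex plane, encodes the number of subjects.

We apply the results to the analysis of the MMLU benchmark in \cite{LFP}. With $57$ subjects, every distribution-free $95\%$ upper bound for a subject-level proxy exceeds $0.035$ at least half of the time, whatever the true law. The fitted proxies of \cite{LFP} average less than $0.022$ for each language model.

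\section{Related Work}

Several inequalities for exchangeable data avoid the mixture term. Barber \cite{Bar} and Lee and Kim \cite{LK} center at the finite-population mean. Gottschling and Caprio \cite{GC} center at the extreme conditional means. The inequality of \cite{LFP} centers at the marginal mean and so needs $\smix$, which is evaluated there through the beta proxy of Marchal and Arbel \cite{MA}.

The closest work on estimation is that of Liu, Xu and Xing \cite{LXX}, who estimate the proxy of a \emph{directly observed} variable from its empirical cumulant generating function. They obtain parametric rates and asymptotic normality under conditions on the maximizing tilt. Without such conditions they give logarithmic and slower minimax lower bounds. The logarithmic phenomenon is therefore theirs, and the rare-atom argument behind it goes back to Bahadur and Savage \cite{BS}. Our contributions are the treatment of a latent variable, the exact constants, and the resolution limit.

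For binomial mixtures, Tian, Kong and Valiant \cite{TKV} and Vinayak et al.\ \cite{VKVK} find Wasserstein rates for the mixing law, with a change of regime at $m\asymp\log K$. Ye \cite{Ye} studies confidence regions for binomial mixtures in language-model evaluation. Wasserstein rates do not control the exponentially small masses that determine a small proxy.

Our methods have three sources. Projecting a confidence set for the observable law is due to Lord and Cressie \cite{LC}; see also \cite{IW}. The duality between estimators and indistinguishable pairs is developed in \cite{DL,LNS}, and Polyanskiy and Wu \cite{PW} combine it with complex analysis. The function $g$ in Section~\ref{sec:closed} is a classical weighted equilibrium potential \cite{ST}, whose properties we verify directly.

\section{Setup}

\paragraph{Subgaussian proxies.}
For a compactly supported law $G$ with mean $\mu(G)$, put
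\[
\Psi_G(\lambda)=\frac2{\lambda^2}\log\int e^{\lambda(p-\mu(G))}\,dG(p),\qquad\Psi_G(0)=\Var(G),\qquad\sigma^2(G)=\max_{\lambda\in\R}\Psi_G(\lambda).
\]
Thus $\sigma^2(G)$ is the smallest valid proxy. If $G$ is supported on $[0,1]$, then
\begin{equation}\label{eq:crude}
0\le\Psi_G(\lambda)\le\min\{1/4,\,2/|\lambda|\}.
\end{equation}
Chernoff's method bounds each tail at distance $t$ from the mean by $e^{-t^2/(2\sigma^2(G))}$. In particular,
\begin{equation}\label{eq:atom}
G(\{x\})\ge\omega\quad\Longrightarrow\quad\sigma^2(G)\ge\frac{(x-\mu(G))^2}{2\log(1/\omega)}.
\end{equation}
A law with masses $1-\omega$ and $\omega$ at distance $a$ from each other has proxy \cite{KS,BM}
\begin{equation}\label{eq:twopoint}
\frac{a^2(1-2\omega)}{2\log((1-\omega)/\omega)}\sim\frac{a^2}{2\log(1/\omega)}\qquad(\omega\to0).
\end{equation}

\paragraph{Exchangeable data.}
Let $(X_i)$ be infinitely exchangeable on a standard Borel space $\mathcal X$, with directing measure $\Theta$. Let $f:\mathcal X^n\to\R$ be measurable with bounded-difference constants $c_i$, and set
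\[
v=\tfrac14\textstyle\sum_ic_i^2,\qquad F=f(X_1,\dots,X_n),\qquad U=\E[F\mid\Theta],\qquad\smix=\sigma^2(\mathrm{Law}(U)).
\]
Conditionally on $\Theta$, the difference $F-U$ is centered and $v$-subgaussian \cite{McD}. As in \cite{LFP}, this and Jensen's inequality give
\begin{equation}\label{eq:sandwich}
\E e^{\lambda U}\le\E e^{\lambda F}\le e^{v\lambda^2/2}\,\E e^{\lambda U}.
\end{equation}
We observe $K$ independent copies of $(X_1,\dots,X_n)$ and write $L=\log K$.

\paragraph{Benchmark accuracies.}
Within one domain, subject $k\le K$ has latent accuracy $p_k\sim G$, and we observe $Y_k\sim\mathrm{Binomial}(m,p_k)$. The counts have law
\[
P_G(j)=\binom mj\int p^j(1-p)^{m-j}\,dG(p),\qquad0\le j\le m.
\]
We use the same notation when $G$ is a signed measure. This is the case where $f$ is the mean of $m$ binary items, so $v=1/(4m)$ and $\smix=\sigma^2(G)$. For $1/2<a\le1$, let $\mathcal G_a$ be the set of laws on $[0,1]$ with mean in $[1-a,a]$. In particular, $\mathcal G_1$ contains every law on $[0,1]$.

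\paragraph{Indistinguishable laws.}
Write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The total variation distance lies between $h^2/2$ and $h$, and $h^2$ is subadditive over products. Suppose two models have proxies $\sigma_0^2,\sigma_1^2$ and single-copy laws at distance $h$. Le Cam's two-point bound states that every estimator $T$ satisfies
\begin{equation}\label{eq:lecam}
\max_{i=0,1}\E_i|T-\sigma_i^2|\ge\tfrac12|\sigma_1^2-\sigma_0^2|\,(1-\sqrt K\,h).
\end{equation}

\section{Estimating the mixture proxy of a bounded-difference statistic}

Let $\E_\theta f$ be the mean of $f$ under i.i.d.\ sampling from $\theta$, and put
\[
\Delta=\sup_\theta\E_\theta f-\inf_\theta\E_\theta f,\qquad R_f(K)=\inf_T\sup\E|T-\smix|,
\]
where the last supremum runs over all laws of $\Theta$. The mixture term cancels for every such law exactly when $\Delta=0$.

\begin{theorem}[Minimax risk for bounded-difference statistics]\label{thm:general}
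As $K\to\infty$, uniformly in $\mathcal X$, $n$ and $f$,
\[
(1-o(1))\frac{\Delta^2}{4L}\le R_f(K)\le(1+o(1))\max\Bigl\{\frac{\Delta^2}{4L},\frac v2\Bigr\}.
\]
\end{theorem}

\begin{proof}
The case $\Delta=0$ is trivial. After an affine change of $f$, assume that $\Delta=1$ and $U\in[0,1]$.

For the lower bound, choose $\theta_0,\theta_1$ with $\E_{\theta_1}f-\E_{\theta_0}f\ge1-1/L$. Compare $\Theta\equiv\theta_0$ with the law that moves mass $1/(KL)$ to $\theta_1$. Then $Kh^2\le2/L$, and \eqref{eq:twopoint} and \eqref{eq:lecam} give the claim.

For the upper bound, assume $v\le1/4$, since otherwise the constant estimator $1/8$ suffices. Let $\widehat P$ be the empirical law of the $K$ values of $F$, and put $\delta^2=4\log(2K^2)/K$. Let $\mathcal C$ be the set of laws of $\Theta$ under which
\[
\Bigl|\sqrt{\widehat P(B)}-\sqrt{\Pbb(F\in B)}\Bigr|\le\delta/2\qquad\text{for every half-line }B.
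\]
The true law belongs to $\mathcal C$ with probability at least $1-1/K$. Indeed, the square of the left side is at most the binary relative entropy $\kl(\widehat P(B)\|\Pbb(F\in B))$. Its supremum over half-lines exceeds $t/K$ with probability at most $2Ke^{-t}$, by the quantile transform and two Chernoff bounds for each order statistic, as in \cite{BJ}.

Take any two laws in $\mathcal C$, with means $\mu_i=\E_iF$ and mixture proxies $\sigma_i^2$. We claim that
\begin{equation}\label{eq:claim}
\sigma_1^2\le\max\Bigl\{\sigma_0^2+v,\frac1{2L}\Bigr\}+o(v+1/L).
\end{equation}
The values of $\smix$ on $\mathcal C$ then span an interval of length at most $(1+o(1))\max\{v,1/(2L)\}$. Its midpoint, taken to be $0$ if $\mathcal C$ is empty, has the asserted risk.

To prove \eqref{eq:claim}, let $D(y)=\Pbb_1(F>y)-\Pbb_0(F>y)$. The definition of $\mathcal C$ and the subgaussian tails of $F-U$ give $|D(y)|\le2\delta\exp\{-\operatorname{dist}(y,[0,1])^2/(4v)\}$. Hence
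\begin{equation}\label{eq:D}
\int e^{u|y-\mu_0|}|D(y)|\,dy\le10\,\delta\,e^{u+vu^2}\qquad(u\ge0).
\end{equation}
In particular $|\mu_1-\mu_0|\le10\delta$. Put $\Lambda=\frac14\min\{L,\sqrt{L/v}\}$, and let $\Psi_1$ be the function $\Psi$ for the law of $U$ under $\Pbb_1$.

\emph{Small tilts.} Let $|\lambda|\le\Lambda$, $\psi_i=\log\E_ie^{\lambda(F-\mu_i)}$ and $\kappa=\lambda(\mu_1-\mu_0)$. Integration by parts gives
\[
\E_1e^{\lambda(F-\mu_0)}=e^{\psi_0}+\kappa+\eta,\qquad\eta=\int\lambda\bigl(e^{\lambda(y-\mu_0)}-1\bigr)D(y)\,dy.
\]
By \eqref{eq:D} with $u=\Lambda+1$, we have $|\eta|\le10\lambda^2\delta e^{3L/8+3/2}=\lambda^2o(1/L)$. Since $0\le\psi_0\le\lambda^2/4$,
\[
\psi_1\le\psi_0+(\kappa+\eta)e^{-\psi_0}-\kappa\le\psi_0+|\eta|+|\kappa|\psi_0=\psi_0+\lambda^2o(1/L).
\]
By \eqref{eq:sandwich}, $\Psi_1(\lambda)\le\sigma_0^2+v+o(1/L)$.

\emph{Large tilts.} Let $\lambda\ge\Lambda$; negative tilts are handled by passing to $1-f$. Cantelli's inequality gives $\Pbb_1(F+\sqrt v\ge U\mid\Theta)\ge1/2$. Therefore
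\[
\Pbb_1(U\ge x)\le2\Pbb_1(F+\sqrt v\ge x)\le4\Pbb_0(F+\sqrt v\ge x)+4\delta^2.
\]
Integrating against $\lambda e^{\lambda x}$ over $x\le1$ yields $\E_1e^{\lambda U}\le4e^{\lambda\sqrt v}\E_0e^{\lambda F}+4\delta^2e^\lambda$. By \eqref{eq:sandwich} and $\mu_1\ge0$,
\[
\Psi_1(\lambda)\le\max\Bigl\{\sigma_0^2+v+\frac{2(\sqrt v+10\delta)}\Lambda,\ \frac{2(\lambda-\log\delta^{-2})}{\lambda^2}\Bigr\}+\frac{2\log8}{\Lambda^2}.
\]
The second entry of the maximum is at most $1/(2\log\delta^{-2})\sim1/(2L)$. The terms containing $\Lambda$ are $O(L^{-1/2})(v+1/L)$. This proves \eqref{eq:claim}.
\end{proof}

This argument makes no attempt to remove the sampling noise, and so it loses $v$. For accuracies the noise can be removed up to a precise limit, which we now determine.

\section{What finitely many items reveal about the latent tail}

In this section $m\to\infty$ along a sequence, and mixing laws may depend on $m$.

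\subsection{An extremal function}

We say that a sequence of laws $G$ on $[0,1]$ has \emph{envelope} $I$ if
\[
\lim_{\eta\downarrow0}\limsup_{m}\frac1m\log G([x-\eta,x+\eta])\le-I(x)\qquad\text{for every }x\in[0,1].
\]
A finite covering of $[0,1]$ then gives, for continuous $\varphi$,
\begin{equation}\label{eq:laplace}
\limsup_m\frac1m\log\int e^{m\varphi}\,dG\le\sup(\varphi-I).
\end{equation}

Fix a continuous $I:[0,1]\to[0,\infty)$ and $\ell\in(0,\infty]$. Later $\ell$ will be the limit of $L/m$. With $b(y)=-y\log y-(1-y)\log(1-y)$ and $0\log0=0$, define
\begin{gather*}
J(y)=\min_{0\le p\le1}\{I(p)+\kl(y\|p)\},\qquad w(y)=\min\Bigl\{\ell,\frac{\ell+J(y)}2\Bigr\},\\
\Phi(z)=\max_{0\le y\le1}\bigl\{w(y)+b(y)+y\log|z|+(1-y)\log|1-z|\bigr\},\qquad z\in\Cbb.
\end{gather*}
For $\ell=\infty$, set $\Phi\equiv\infty$. On the exponential scale, $e^{-mJ(j/m)}$ bounds the probability of the count $j$, and $e^{m\ell}$ subjects determine this probability to within $e^{-mw(j/m)}$. We have $0\le J\le I$. Since $w\ge\ell/2$,
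\begin{equation}\label{eq:Philow}
\Phi(z)\ge\ell/2+\log(|z|+|1-z|)\ge0.
\end{equation}

\begin{definition}[Extremal function]
A pair $(n,Q)$ is \emph{admissible} if $n\ge1$, $Q$ is a real polynomial of degree at most $n$, and
\[
|Q|\le e^{nI}\ \text{ on }[0,1],\qquad|Q|\le e^{n\Phi}\ \text{ on }\Cbb.
\]
For $x\in[0,1]$, let $V(x)$ be the supremum of $n^{-1}\log|Q(x)|$ over admissible pairs.
\end{definition}

The polynomial $Q=1$ is admissible, so $0\le V\le\min\{I,\Phi\}$. Every polynomial of degree at most $m$ has a Bernstein expansion $Q(z)=\sum_jq_j\binom mjz^j(1-z)^{m-j}$, and then $\int Q\,dG=\sum_jq_jP_G(j)$.

\begin{lemma}[Coefficients and complex growth]\label{lem:coef}
Let $\ell<\infty$ and $\deg Q\le m$. If $|q_j|\le e^{mw(j/m)}$ for all $j$, then $|Q|\le(m+1)e^{m\Phi}$ on $\Cbb$. If $|Q|\le e^{m\Phi}$ on $\Cbb$, then $|q_j|\le(m+1)e^{mw(j/m)}$ for all $j$.
\end{lemma}

\begin{proof}
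The first claim follows from the standard bounds
\begin{equation}\label{eq:binom}
(m+1)^{-1}e^{mb(j/m)}\le\binom mj\le e^{mb(j/m)}.
\end{equation}
For the second, observe that
\[
(J+b)(y)=\inf_{0<p<1}\{I(p)-y\log p-(1-y)\log(1-p)\}.
\]
This function is finite, concave and upper semicontinuous on $[0,1]$, hence continuous. It follows that $w+b$ is concave and continuous. With $\zeta=z/(1-z)$, the hypothesis becomes
\[
\Bigl|\sum_jq_j\binom mj\zeta^j\Bigr|\le\exp\Bigl(m\max_y\{(w+b)(y)+y\log|\zeta|\}\Bigr),
\]
which extends to $\zeta=-1$ by continuity. Cauchy's estimate on $|\zeta|=e^u$ and concave duality give
\[
|q_j|\binom mj\le\inf_{u\in\R}\exp\Bigl(m\max_y\{(w+b)(y)+(y-j/m)u\}\Bigr)=e^{m(w+b)(j/m)}.
\]
Now use \eqref{eq:binom}.
\end{proof}

\begin{theorem}[The heaviest indistinguishable tail]\label{thm:transfer}
Let $\ell_m\to\ell\in(0,\infty]$, and write $h=h(P_{G_0},P_{G_1})$.
\begin{enumerate}[label=\textup{(\alph*)}]
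\item If $G_0$ has envelope $I$ and $h^2\le e^{-m\ell_m}$, then $G_1$ has envelope $V$.
\item Let $x\in[0,1]$, and let $\mu_m\in[0,1]$ satisfy $mI(\mu_m)\to0$. There are laws $G_0,G_1$, each with mass $1-O(m^{-2})$ at $\mu_m$, such that $h^2=o(e^{-m\ell_m})$ and
\[
\int e^{mI}dG_0\to1,\qquad G_0(\{x\})\ge e^{-mI(x)-o(m)},\qquad G_1(\{x\})\ge e^{-mV(x)-o(m)}.
\]
If $\ell=\infty$, they can be chosen with $h=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:Philow}, a pair that is admissible for $\ell=\infty$ is admissible for all large finite $\ell$. We may therefore assume $\ell<\infty$. By \eqref{eq:laplace}, $\int e^{mI}dG_0\le e^{o(m)}$. Hence, uniformly in $j$,
\begin{gather*}
P_{G_0}(j)\le\int e^{-m\kl(j/m\|p)}\,dG_0(p)\le e^{-mJ(j/m)+o(m)},\\
|P_{G_1}(j)-P_{G_0}(j)|\le h^2+2h\sqrt{P_{G_0}(j)}\le e^{-mw(j/m)+o(m)}.
\end{gather*}
Let $(n,Q)$ be admissible and put $\widetilde Q=Q^{2\lfloor m/(2n)\rfloor}$. Its degree is at most $m$. It satisfies $0\le\widetilde Q\le e^{mI}$ on $[0,1]$ and $|\widetilde Q|\le e^{m\Phi}$ on $\Cbb$. By Lemma~\ref{lem:coef},
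\[
\int\widetilde Q\,dG_1\le\int e^{mI}dG_0+\sum_j|\widetilde q_j|\,|P_{G_1}(j)-P_{G_0}(j)|\le e^{o(m)}.
\]
If $n^{-1}\log|Q(x)|>c$, the same inequality holds on a neighborhood of $x$. That neighborhood has $G_1$-mass at most $e^{-mc+o(m)}$. Let $c\uparrow V(x)$.

(b) Suppose first that $\ell<\infty$. On real polynomials of degree at most $m$, define
\[
\|Q\|=\max\Bigl\{\max_{[0,1]}|Q|e^{-mI},\ \max_j|q_j|e^{-mw(j/m)}\Bigr\}.
\]
If $\|Q\|\le1$, then $(m,Q/(m+1))$ is admissible by Lemma~\ref{lem:coef}. So the functional $Q\mapsto\beta Q(x)$, with $\beta=e^{-mV(x)}/(m+1)$, has norm at most one. The Hahn--Banach and Riesz theorems provide a signed measure $\rho$ on $[0,1]$ and numbers $\eta_j$ with
\[
\beta Q(x)=\int Q\,d\rho+\sum_jq_j\eta_j,\qquad\int e^{mI}d|\rho|+\sum_je^{mw(j/m)}|\eta_j|\le1.
\]
Testing on the Bernstein basis shows that $P_{\beta\delta_x-\rho}(j)=\eta_j$.

Let $p_j$ attain the minimum in $J(j/m)$, and put
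\[
\nu=|\rho|+e^{-mI(x)}\delta_x+\sum_{j=0}^me^{-mI(p_j)}\delta_{p_j}.
\]
Then $\int e^{mI}d\nu\le m+3$, and \eqref{eq:binom} gives $P_\nu(j)\ge e^{-mJ(j/m)}/(m+1)$. With $t=m^{-3}e^{-m|\ell_m-\ell|}=e^{-o(m)}$, define
\[
A_0=\delta_{\mu_m}+t\nu,\qquad A_1=A_0+t(\beta\delta_x-\rho)\ge\delta_{\mu_m}+t\beta\delta_x.
\]
These are positive measures with masses between $1$ and $1+O(m^{-2})$. Let $G_0,G_1$ be their normalizations. All the assertions except the bound on $h$ are immediate. For that bound,
\[
\Bigl(\sqrt{P_{A_1}(j)}-\sqrt{P_{A_0}(j)}\Bigr)^2\le\min\Bigl\{t|\eta_j|,\frac{t\eta_j^2}{P_\nu(j)}\Bigr\}\le(m+1)te^{-m\ell}.
\]
Here we use the first entry when $w(j/m)=\ell$ and the second otherwise. Normalization projects the vectors $\sqrt{P_{A_i}}$ onto the Euclidean unit ball, so it does not increase their distance. Thus $h^2\le(m+1)^2te^{-m\ell}=o(e^{-m\ell_m})$.

If $\ell=\infty$, omit the coefficients from the norm and take $t=m^{-3}$. Then all $\eta_j$ vanish and $h=0$.
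\end{proof}

\subsection{From tails to proxies}

Envelopes govern tilts of order $m$. Smaller tilts are governed by moments.

\begin{lemma}[Small tilts]\label{lem:small}
If the distribution functions of $P_{G_0}$ and $P_{G_1}$ differ by at most $\delta$, then $|\mu(G_1)-\mu(G_0)|\le\delta$ and, for $\Lambda\ge1$,
\[
\sup_{|\lambda|\le\Lambda}|\Psi_{G_1}(\lambda)-\Psi_{G_0}(\lambda)|\le4\delta e^{2\Lambda}+4(e\Lambda/m)^m.
\]
\end{lemma}

\begin{proof}
For $j\le m$, the $j$th moment of $G$ is the mean of $\binom Yj/\binom mj$, a nondecreasing function of $Y$ with values in $[0,1]$. These moments therefore differ by at most $\delta$. The central moments differ by at most $(2^j+j)\delta\le2^{j+1}\delta$ for $j\le m$, and by at most $2$ for $j>m$. We may assume $\Lambda\le m$, since otherwise the bound is trivial. Both centered moment generating functions are at least one, and the logarithm is $1$-Lipschitz on $[1,\infty)$. The supremum is thus at most
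\[
2\sum_{j=2}^m\frac{\Lambda^{j-2}2^{j+1}\delta}{j!}+4\sum_{j>m}\frac{\Lambda^j}{j!}\le4\delta e^{2\Lambda}+4(\Lambda/m)^me^m.\qedhere
\]
\end{proof}

From now on $I(x)=(x-\mu)^2/(2s)$, with $\mu\in[0,1]$ and $s>0$. Using the corresponding $V$, define
\begin{equation}\label{eq:S}
S(\mu,s,\ell)=\sup_{x\in[0,1],\,x\ne\mu}\frac{(x-\mu)^2}{2V(x)}\ge s.
\end{equation}
This function is nondecreasing in $s$ and invariant under $\mu\mapsto1-\mu$. The next result shows that $S/m$ is asymptotically the largest proxy that can be confused with $s/m$.

\begin{proposition}[Confusable proxies]\label{prop:confuse}
Let $\ell_m\to\ell\in(0,\infty]$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose $h^2(P_{G_0},P_{G_1})\le e^{-m\ell_m}$ and $\mu(G_0)\to\mu$. If $\limsup m\sigma^2(G_0)\le s$, then $\limsup m\sigma^2(G_1)\le S(\mu,s,\ell)$. If $m\sigma^2(G_0)\to\infty$, then $\sigma^2(G_1)\le\sigma^2(G_0)+o(1/m)$.
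\item Let $\mu\in[1-a,a]$ and $S'<S(\mu,s,\ell)$. For large $m$ there are $G_0,G_1\in\mathcal G_a$ with $h^2(P_{G_0},P_{G_1})=o(e^{-m\ell_m})$, $m\sigma^2(G_0)\to s$ and $\liminf m\sigma^2(G_1)>S'$. If $\ell=\infty$, we can take $P_{G_0}=P_{G_1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $\eps=\min\{\ell/8,1/4\}$. Lemma~\ref{lem:small} with $\delta=h$ gives $\mu(G_1)\to\mu$ and
\[
\Psi_{G_1}(\lambda)\le\sigma^2(G_0)+o(1/m)\qquad\text{uniformly for }|\lambda|\le\eps m.
\]
For larger $|\lambda|$, \eqref{eq:crude} gives $\Psi_{G_1}(\lambda)\le2/(\eps m)$. This proves the second assertion.

For the first, let $\lambda_m$ maximize $\Psi_{G_1}$, and pass to a subsequence with $\lambda_m/m\to\kappa\in[-\infty,\infty]$. The case $|\kappa|<\eps$ is covered by the last display, and the case $|\kappa|=\infty$ by \eqref{eq:crude}. In the remaining case, note that $G_0$ has envelope $I$ by Chernoff's bound. By Theorem~\ref{thm:transfer}(a), $G_1$ has envelope $V$, and $V(x)\ge(x-\mu)^2/(2S)$. Hence \eqref{eq:laplace} gives
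\[
\limsup m\Psi_{G_1}(\lambda_m)\le\frac2{\kappa^2}\sup_x\Bigl\{\kappa(x-\mu)-\frac{(x-\mu)^2}{2S}\Bigr\}\le S.
\]

(b) Choose $x\ne\mu$ with $(x-\mu)^2/(2V(x))>S'$. Let $\mu_m=\mu+1/m$ if $\mu\le1/2$, and $\mu_m=\mu-1/m$ otherwise. The laws of Theorem~\ref{thm:transfer}(b) have means $\mu_m+O(m^{-2})$, so they lie in $\mathcal G_a$ for large $m$. By \eqref{eq:atom}, $\liminf m\sigma^2(G_1)>S'$ and $\liminf m\sigma^2(G_0)\ge s$.

It remains to bound $\sigma^2(G_0)$ from above. Under $G_0$, the variable $Z=(p-\mu)\sqrt{m/s}$ has $\E e^{Z^2/2}=1+\eta$ with $\eta\to0$. For $|\lambda|\ge1$, the inequality $\lambda Z\le(\lambda^2+Z^2)/2$ gives
\[
\log\E e^{\lambda(Z-\E Z)}\le\lambda^2/2+\eta+|\lambda|\sqrt{2\eta}\le(1+o(1))\lambda^2/2.
\]
For $|\lambda|\le1$, the left side is at most $\E(e^{\lambda Z}-1-\lambda Z)\le\lambda^2\E[Z^2e^{|Z|}]/2=O(\eta)\lambda^2$. Thus $\limsup m\sigma^2(G_0)\le s$.
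\end{proof}

\subsection{Closed forms}\label{sec:closed}

By symmetry, assume $\mu\le1/2$.

\begin{lemma}[Many items]\label{lem:many}
If $s\ge\max\{1-\mu,(1-\mu)^2/(2\ell)\}$, then $S(\mu,s,\ell)=s$. If $(1-\mu)/2<\ell<\infty$, then $S(\mu,s,\ell)>s$ for some $s>(1-\mu)^2/(2\ell)$.
\end{lemma}

\begin{proof}
The first hypothesis says that $|I'|\le1$ and $I\le\ell$ on $[0,1]$. In particular $w\ge J$. Fix $x\in[0,1]$ and consider the tangent to the convex function $e^I$,
\[
Q(z)=e^{I(x)}\bigl(1+I'(x)(z-x)\bigr)=Az+B(1-z).
\]
Then $A,B\ge0$, and $0\le Q\le e^I$ on $[0,1]$. For $0<p<1$, Jensen's inequality gives
\[
y\log A+(1-y)\log B\le\kl(y\|p)+\log Q(p)\le\kl(y\|p)+I(p).
\]
The left side is therefore at most $J(y)\le w(y)$. Consequently
\[
\log|Q(z)|\le\log(A|z|+B|1-z|)=\max_y\{b(y)+y\log(A|z|)+(1-y)\log(B|1-z|)\}\le\Phi(z).
\]
So $(1,Q)$ is admissible, and $V(x)=I(x)$.

For the second claim, take $s=(1-\mu)^2/(2\ell)$. Then $I(1)=\ell$ and $I'(1)>1$, so $J(1)=\min_p\{I(p)-\log p\}<I(1)$. The strict inequality $(\ell+J(1))/2<I(1)$ persists when $s$ is increased slightly. Since $V(1)\le\Phi(1)=w(1)$, we get $V(1)<I(1)$ for such $s$.
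\end{proof}

With fewer items, tangent lines must be replaced by oscillating polynomials. Define an interval $E=[c-r,c+r]\subset[0,1]$ as follows.
\begin{enumerate}[label=(\Roman*),noitemsep]
\item If $s\ge(3-4\mu)/8$, take $c=r=1/2$.
\item If $\mu^2/2\le s<(3-4\mu)/8$, take $c=r\in[\mu,1/2)$ with $\frac32r^2-\mu r=s$.
\item If $s<\mu^2/2$, take $c=\mu$ and $r=\sqrt{2s}$.
\end{enumerate}
With $d=c-\mu$, we have $0\le d\le r$ and $dr+r^2/2\le s$. The last inequality is an equality in cases (II) and (III). Write $z=c+\frac r2(\xi+\xi^{-1})$ with $0<|\xi|\le1$, and put
\begin{equation}\label{eq:g}
g(z)=-\log|\xi|+\frac1{2s}\operatorname{Re}\Bigl(d^2+2dr\xi+\frac{r^2}2(1+\xi^2)\Bigr).
\end{equation}
In case (II), the point $z=1$ corresponds to the $\xi\in(0,1)$ with $r=2\xi/(1+\xi)^2$. Define
\begin{equation}\label{eq:gammastar}
\gamma_*=\frac12\sup_{(\mu,s)\text{ in case (II)}}\Bigl\{\frac{(1-\mu)^2}{2g(1)}-s\Bigr\}.
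\end{equation}
Taking $\mu=0$ and $\xi=1/12$ gives $2\gamma_*>0.134$. Numerically $\gamma_*\approx0.067$; the proofs use only $2\gamma_*>1/8$.

\begin{lemma}[Few items]\label{lem:few}
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item If $s<(3-4\mu)/8$, then $S(\mu,s,\ell)>s$ for every $\ell$.
\item If $s\ge(3-4\mu)/8$ and $\ell\ge4$, then $S(\mu,s,\ell)=s$.
\item If $\ell\ge10$, then $\sup_{\mu,s}\{S(\mu,s,\ell)-s\}=2\gamma_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g$ is continuous on $\Cbb$, harmonic off $E$, equal to $I$ on $E$, and equal to $\log|z|+O(1)$ at infinity. The maximum principle, applied to $n^{-1}\log|Q|-g$ off $E$, gives $V\le g$ for every $\ell$. In cases (II) and (III), at $x=c+r\cosh u$ with $u>0$,
\begin{equation}\label{eq:gap}
I(x)-g(x)=\frac{dr}s(\sinh u-u)+\frac{r^2}{4s}(\sinh2u-2u)>0.
\end{equation}
Taking $x=1$ proves (a). In case (III), $I$ and $g$ are symmetric about $\mu$. So $g\le I$ on $[0,1]$ in all three cases.

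We next show that
\begin{equation}\label{eq:Vg}
V=g\text{ on }[0,1]\qquad\text{whenever }\ell\ge2\log(2/r)+1.
\end{equation}
Let $\nu_E$ be the law of $c+r\cos\phi$, where $\phi\in[0,\pi]$ has the nonnegative density
\[
\frac1\pi\Bigl(1-\frac{dr}s\cos\phi-\frac{r^2}{2s}\cos2\phi\Bigr).
\]
For $z\notin E$, integrate the expansion $\log|z-c-r\cos\phi|=\log\frac r{2|\xi|}-2\sum_{k\ge1}k^{-1}\operatorname{Re}(\xi^k)\cos k\phi$ against this density. The result is
\begin{equation}\label{eq:pot}
g(z)=C+\int\log|z-t|\,d\nu_E(t),\qquad C=\log\frac2r+\frac{d^2+r^2/2}{2s}\le\log\frac2r+\frac12.
\end{equation}
Given $\eps>0$, choose $0<\eta\le\eps$ with $|g(x+i\eta)-g(x)|\le\eps/2$ on $[0,1]$. Choose $t_1,\dots,t_k\in E$ whose empirical law converges to $\nu_E$ as $k\to\infty$, and set
\[
Q(z)=e^{2k(C-\eps)}\prod_{j=1}^k\bigl((z-t_j)^2+\eta^2\bigr).
\]
Then $(2k)^{-1}\log Q(x)\to g(x+i\eta)-\eps$ uniformly on $[0,1]$. For large $k$, this function lies between $g-2\eps$ and $g\le I$. Also $|z-t_j\pm i\eta|\le(1+\eta)(|z|+|1-z|)$. By \eqref{eq:Philow}, $|Q|\le e^{2k\Phi}$ as soon as $C\le\ell/2$. Thus $(2k,Q)$ is admissible, which proves \eqref{eq:Vg}. Since $2\log4+1<4$, part (b) follows.

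For (c), the lower bound follows from $V\le g$. For the upper bound, part (b) leaves cases (II) and (III). To the right of $E$, $g$ is increasing and concave by \eqref{eq:pot}. So $(x-\mu)g'-2g$ is decreasing there, and by \eqref{eq:gap} it tends to zero at $c+r$. Hence $(x-\mu)^2/(2g(x))$ increases to the right of $E$, and its maximum on $[0,1]$ is at $x=1$. In case (III), moving $\mu$ down to $r$ leaves $s$ unchanged and increases this maximum, and the resulting parameters are in case (II).

If $r\ge1/40$, then \eqref{eq:Vg} applies because $2\log80+1<10$. We obtain $S-s\le2\gamma_*$. If $r<1/40$, increase $s$ until $r=1/40$, which can only increase $S$. The same comparison then gives $S\le1/(2\operatorname{arccosh}39)<1/8<2\gamma_*$.
\end{proof}

\section{Benchmark accuracies: exact risk and resolution limit}

\subsection{An asymptotically minimax confidence interval}

Keep the first $M=\min\{m,\lceil4L\rceil\}$ items of each subject. Let $\widehat P$ be the empirical law of the resulting counts, and let $P_G^{(M)}$ be their law under $G$. For $0<\alpha<1$, define
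\[
\mathcal C=\Bigl\{G:\ h^2\bigl(\widehat P,P_G^{(M)}\bigr)\le\frac M{\alpha K}\Bigr\},\qquad\underline\sigma^2=\inf_{\mathcal C}\sigma^2(G),\qquad\overline\sigma^2=\sup_{\mathcal C}\sigma^2(G).
\]
Both endpoints are set to zero if $\mathcal C$ is empty. We have $h^2\le\chi^2$ and $\E_G\chi^2(\widehat P\|P_G^{(M)})\le M/K$. By Markov's inequality, $G\in\mathcal C$ with probability at least $1-\alpha$, for every $G$, $K\ge2$ and $m$. We take $\alpha=L^{-2}$ and $\widehat\sigma^2=(\underline\sigma^2+\overline\sigma^2)/2$. The procedure does not depend on the class $\mathcal G_a$.

Let $R_a(K,m)=\inf_T\sup_{G\in\mathcal G_a}\E_G|T-\sigma^2(G)|$, where $T$ may use all $m$ items. With $S$ as in \eqref{eq:S}, and with $\mu\in[1-a,a]$ and $s>0$, put
\[
\gamma_a(\ell)=\tfrac12\sup_{\mu,s}\{S(\mu,s,\ell)-s\},\qquad\tau_a(\ell)=\sup\{s:\ S(\mu,s,\ell)>s\text{ for some }\mu\}.
\]

\begin{theorem}[Exact risk and resolution limit]\label{thm:main}
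Fix $1/2<a\le1$, and let $K,m\to\infty$ with $L/m\to\ell\in[0,\infty]$. Set
\[
(R^*,T^*)=\begin{cases}\bigl(a^2/(4L),\ a^2/(2L)\bigr),&\ell\le a/2,\\[3pt]\bigl(\gamma_a(\ell)/m,\ \tau_a(\ell)/m\bigr),&\ell>a/2.\end{cases}
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item $R_a(K,m)\sim R^*$, and $\widehat\sigma^2$ attains this risk asymptotically.
\item Uniformly over $G\in\mathcal G_a$, on the event $G\in\mathcal C$,
\[
\overline\sigma^2\le\max\{\underline\sigma^2,T^*\}+o(T^*).
\]
Hence, for each $\eps>0$, $\widehat\sigma^2/\sigma^2(G)\to1$ in probability, uniformly over $G\in\mathcal G_a$ with $\sigma^2(G)\ge(1+\eps)T^*$.
\item For $0<\eps<1$, no estimator has this property uniformly over $G\in\mathcal G_a$ with $\sigma^2(G)\ge(1-\eps)T^*$.
\item For $\ell>a/2$, both constants are positive and finite, and $\tau_a(\ell)>a^2/(2\ell)$. Moreover,
\[
\tau_a(\ell)=\frac{4a-1}8\quad(\ell\ge4),\qquad\gamma_1(\ell)=\frac1{4\ell}\quad(\tfrac12<\ell\le2),\qquad\gamma_1(\ell)=\gamma_*\quad(\ell\ge10).
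\]
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (iv). If $\ell>a/2$, Lemma~\ref{lem:many} gives $S=s$ for $s\ge a$. By monotonicity in $s$, both constants are finite. They are positive by Lemma~\ref{lem:few}(a). The strict inequality follows from the second part of Lemma~\ref{lem:many} with $\mu=1-a$. The first and third values follow from Lemma~\ref{lem:few}. The second follows from Theorem~\ref{thm:general} with $\Delta=1$ and $v=1/(4m)$, once (i) is proved.

\emph{Upper bounds.} We have $L/M\to\ell'=\max\{\ell,1/4\}$. Put $\gamma=\lim MR^*$ and $\tau=\lim MT^*$. For all $\mu\in[1-a,a]$,
\begin{equation}\label{eq:Sbounds}
S(\mu,s,\ell')\le s+2\gamma\quad(s>0),\qquad S(\mu,s,\ell')=s\quad(s>\tau).
\end{equation}
If $\ell>a/2$, then eventually $M=m$, and \eqref{eq:Sbounds} holds by definition. If $\ell\le a/2$, then $\tau=2\gamma=a^2/(2\ell')\ge a$, and \eqref{eq:Sbounds} follows from Lemma~\ref{lem:many} and monotonicity.

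Take any sequence of laws $G\in\mathcal G_a$, data sets with $G\in\mathcal C$, and laws $G_0,G_1\in\mathcal C$. Any two members of $\mathcal C$ have count laws with $h^2\le4ML^2/K=K^{-1+o(1)}$. In particular their means differ by $o(1)$. Pass to a subsequence along which $\mu(G_0)\to\mu\in[1-a,a]$ and $M\sigma^2(G_0)\to s_0\in[0,\infty]$. Apply Proposition~\ref{prop:confuse}(a) with $M$ items, using its first assertion for every $s>s_0$ if $s_0<\infty$, and its second assertion otherwise. With \eqref{eq:Sbounds}, this gives
\[
\sigma^2(G_1)\le\sigma^2(G_0)+2R^*+o(1/M),\qquad\sigma^2(G_1)\le\max\{\sigma^2(G_0),T^*\}+o(1/M).
\]
The sequences were arbitrary, so both bounds are uniform. The second proves (ii). The first bounds the error of the midpoint by $R^*+o(1/M)$ when $G\in\mathcal C$. The complementary event contributes at most $L^{-2}=o(1/M)$ to the risk.

\emph{Lower bounds.} Suppose $\ell>a/2$. Proposition~\ref{prop:confuse}(b) with $\ell_m=L/m$ provides pairs with $Kh^2\to0$. Then \eqref{eq:lecam} gives $\liminf mR_a\ge\gamma_a(\ell)$. For (iii), choose $s>(1-\eps)\tau_a(\ell)$ and $\mu$ with $S(\mu,s,\ell)>s$. The two resulting laws lie in the stated class, and the ratio of their proxies stays bounded away from one. The total variation distance between their sample laws tends to zero, so no estimator has vanishing relative error under both.

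Suppose $\ell\le a/2$, and consider the laws $(1-\omega)\delta_{1-a}+\omega\delta_1$ with $0\le\omega\le1/(KL)$. They lie in $\mathcal G_a$ for large $K$, and any two have $Kh^2\le2/L$, even if the $p_k$ are observed. By \eqref{eq:twopoint}, the choices $\omega=0$ and $\omega=1/(KL)$ prove the lower bound in (i). The choices $\omega=K^{-1/(1-\eps/2)}$ and $\omega=1/(KL)$ prove (iii).
\end{proof}

\begin{corollary}[Order of the risk for all sample sizes]
Up to universal constant factors, $R_1(K,m)\asymp1/\log K+1/m$ for all $K\ge2$ and $m\ge1$.
\end{corollary}

\begin{proof}
For large $K$, Theorem~\ref{thm:general} gives the upper bound and a lower bound $c/\log K$. For large $m$, Proposition~\ref{prop:confuse}(b) with $\ell=\infty$ and Lemma~\ref{lem:few}(a) give a lower bound $c/m$ that holds for every $K$. The remaining cases follow because $R_1\le1/4$ and $R_1$ is nonincreasing in both arguments.
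\end{proof}

\begin{remark}[Maximum likelihood]
Let $\widehat G$ maximize the likelihood of the retained counts over all mixing laws. Then $h^2(\widehat P,P^{(M)}_{\widehat G})\le\mathrm{KL}(\widehat P\|P^{(M)}_{\widehat G})\le\mathrm{KL}(\widehat P\|P^{(M)}_G)\le\chi^2(\widehat P\|P^{(M)}_G)$. So $G$ and $\widehat G$ both lie in $\mathcal C$ with probability at least $1-\alpha$. Replacing the beta--binomial fit by nonparametric maximum likelihood therefore attains the resolution limit.
\end{remark}

\begin{remark}[Graded scores]
Suppose item scores lie in $[0,1]$. Replacing each by an independent Bernoulli variable with that mean preserves exchangeability and the latent mean. Binary scores are a special case, so the risk and the resolution limit are the same for graded scores.
\end{remark}

\subsection{Rates above the resolution limit}

A proxy of fixed positive size can be estimated much faster. Let $\widetilde G$ minimize the Kolmogorov distance between $P_G$ and the empirical law of the counts, now using all $m$ items.

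\begin{proposition}[The parametric regime]\label{prop:root}
For every $G$ with $\sigma^2=\sigma^2(G)>0$,
\[
\E_G|\sigma^2(\widetilde G)-\sigma^2|\le\frac{12e^{4/\sigma^2}}{\sqrt K}+4\Bigl(\frac{2e}{m\sigma^2}\Bigr)^m.
\]
For each $0<u<1/4$ there is $c>0$ such that the minimax risk over $\{\sigma^2(G)\ge u\}$ is at least $c\{K^{-1/2}+(c/m)^m\}$. Thus the rate $K^{-1/2}$ is attainable on this class if $m\ge(1+\eps)L/(2\log L)$, and is not attainable if $m\le(1-\eps)L/(2\log L)$.
\end{proposition}

\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, the Kolmogorov distance between $P_{\widetilde G}$ and $P_G$ has mean at most $3/\sqrt K$. Put $\Lambda=2/\sigma^2$. By \eqref{eq:crude}, $\Psi_G$ attains its maximum in $[-\Lambda,\Lambda]$, and $\Psi_{\widetilde G}\le\sigma^2$ outside that interval. Lemma~\ref{lem:small} gives the upper bound.

For the lower bound, let $G_0=(1-\eta)\mathrm{Bernoulli}(1/2+\eta)+\eta\,\mathrm{Uniform}[0,1]$. For small fixed $\eta>0$, its variance exceeds $u$ and its third central moment is nonzero. So $\Psi_{G_0}$ is maximized at some $\lambda\ne0$. Let $\mathsf L_k$ be the Legendre polynomial of degree $k\ge2$, which is bounded by one on $[-1,1]$. For $0<t\le1$, put $dG_1=dG_0\pm t\eta\,\mathsf L_k(2p-1)\,dp$. This law has the same first $k-1$ moments as $G_0$. Rodrigues' formula gives
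\[
\int_0^1e^{\lambda p}\mathsf L_k(2p-1)\,dp=\frac{\lambda^k}{k!}\int_0^1e^{\lambda p}p^k(1-p)^k\,dp.
\]
With the appropriate sign, $\sigma^2(G_1)-\sigma^2(G_0)\ge\Psi_{G_1}(\lambda)-\Psi_{G_0}(\lambda)\ge t(c'/k)^k$ for some $c'=c'(u)>0$. Apply \eqref{eq:lecam} twice. For $k=m+1$ and $t=1$ we have $h=0$. For $k=2$ and $t=1/(2\sqrt K)$ we have $h^2\le\chi^2(G_1\|G_0)\le1/(4K)$.
\end{proof}

\section{Consequences for MMLU}

\subsection{What 57 subjects can certify}

The concentration inequality of \cite{LFP} needs an upper bound on the proxy. The rare-atom argument limits such bounds at every sample size.

\begin{proposition}[Finite-sample floor]\label{prop:floor}
Let the numbers of items per subject be arbitrary, and suppose $\Pbb_G\{\sigma^2(G)\le\widehat u\}\ge1-\alpha$ for all $G$. Then for every $G$ and $0<\omega<1$, with $a=\max\{\mu(G),1-\mu(G)\}$,
\[
\Pbb_G\Bigl\{\widehat u<\frac{(1-\omega)^2a^2}{2\log(1/\omega)}\Bigr\}\le\frac\alpha{(1-\omega)^K}.
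\]
\end{proposition}

\begin{proof}
Let $G'=(1-\omega)G+\omega\delta_x$, where $x\in\{0,1\}$ is the endpoint farther from $\mu(G)$. By \eqref{eq:atom}, $\sigma^2(G')$ is at least the displayed threshold. The event therefore has probability at most $\alpha$ under $G'$, and $\Pbb_{G'}\ge(1-\omega)^K\Pbb_G$.
\end{proof}

Each MMLU domain has at most $57$ subjects. Take $\alpha=0.05$ and $\omega=0.039$, and use $a\ge1/2$. Then $\widehat u>0.035$ with probability at least $1/2$, for every true law.

The half-widths $H$ in \cite[Table~3]{LFP} range from $3.29\%$ to $5.26\%$. By the formula used there, the subject-weighted average of the fitted proxies is at most $57H^2/(2\log40)<0.022$. Distribution-free methods therefore cannot reliably certify values of this size. A larger benchmark helps only slowly. At mean accuracy $0.725$, the choice $\omega=2.3\times10^{-6}$ shows that $\widehat u>0.02$ with probability at least $1/2$ even for $K=10^6$.

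This does not show that the intervals of \cite{LFP} fail to cover the score. It shows that their justification through $\smix$ depends on the beta model. A distribution-free interval for the mean score can avoid the proxy, for instance by applying an empirical Bernstein inequality \cite{MP} to the subject accuracies.

\subsection{Limitations}

The exact constants are asymptotic, and we do not claim that they are accurate at $K=57$. The numerical statements above use only Proposition~\ref{prop:floor}. We have no closed form for $\tau_1(\ell)$ when $1/2<\ell<4$, or for $\gamma_1(\ell)$ when $2<\ell<10$. There the constants are specified by the extremal problem. For a general statistic with $2v\log K>\Delta^2$, the two bounds of Theorem~\ref{thm:general} do not match. We have not studied the computation of the interval endpoints.

\section{Conclusion}

The mixture term in the bounded-difference inequality for exchangeable sequences can be estimated without a parametric model. For any statistic with $2v\log K\le\Delta^2$, the minimax error is asymptotic to $\Delta^2/(4\log K)$. For benchmark accuracies, one extremal function gives the risk and the resolution limit in every regime. When the mean accuracy lies in $[1-a,a]$, the resolution limit is
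\[
\frac{a^2}{2\log K}\quad\text{if }am\ge2\log K,\qquad\qquad\frac{4a-1}{8m}\quad\text{if }\log K\ge4m.
\]

For benchmark design, about $4\log K$ items per subject already give the best resolution available from $K$ subjects. Beyond that point only more subjects help, and halving the resolution limit requires squaring their number.

\begin{thebibliography}{99}
\bibitem{BS} R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1956.
\bibitem{Bar} R.~F. Barber. Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables. arXiv:2404.06457, 2024.
\bibitem{BJ} R.~H. Berk and D.~H. Jones. Goodness-of-fit test statistics that dominate the Kolmogorov statistics. \emph{Z. Wahrsch. Verw. Gebiete} 47, 1979.
\bibitem{BM} V.~V. Buldygin and K.~K. Moskvichova. The sub-Gaussian norm of a binary random variable. \emph{Theory Probab. Math. Statist.} 86, 2013.
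\bibitem{DL} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 1991.
\bibitem{GC} N.~M. Gottschling and M.~Caprio. Hoeffding-type concentration bounds for exchangeable random variables. arXiv:2603.10190, 2026.
\bibitem{IW} N.~Ignatiadis and S.~Wager. Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117, 2022.
\bibitem{KS} M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic inference. \emph{UAI}, 1998.
\bibitem{LK} S.~Lee and I.~Kim. A sharper Hoeffding bound for weighted sums of exchangeable random variables. arXiv:2608.04900, 2026.
\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{LFP} F.~Lin, S.~Frei and V.~H. de la Pe\~na. Bounded difference concentration for infinitely exchangeable sequences with applications to AI benchmark uncertainty. arXiv:2606.17426, 2026.
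\bibitem{LXX} J.~Liu, M.~Xu and J.~Xing. Estimation of the sub-Gaussian parameter. arXiv:2606.06384, 2026.
\bibitem{LC} F.~M. Lord and N.~Cressie. An empirical Bayes procedure for finding an interval estimate. \emph{Sankhy\=a B} 37, 1975.
\bibitem{MA} O.~Marchal and J.~Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electron. Commun. Probab.} 22, 2017.
\bibitem{Mas} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.
\bibitem{MP} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
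\bibitem{ST} E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{TKV} K.~Tian, W.~Kong and G.~Valiant. Learning populations of parameters. \emph{NeurIPS}, 2017.
\bibitem{VKVK} R.~K. Vinayak, W.~Kong, G.~Valiant and S.~Kakade. Maximum likelihood estimation for learning populations of parameters. \emph{ICML}, 2019.
\bibitem{Ye} K.~Ye. Variance-adaptive confidence regions for fixed-benchmark binomial mixtures, with application to LLM evaluation. arXiv:2611.21266, 2026.
\end{thebibliography}

\end{document}
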